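# Exact Dense Subgraph Partition under Positivity on Average, and Exact k-Means under Bounded Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract**—Dense subgraph partition (DSP) can be computed exactly when all edges other than self-loops have positive weights. With negative weights it is NP-hard. We show that positivity *on average* suffices. Add to any positive hypergraph a signed graph with weights in $[-1,1]$ in which every vertex set $T$ has average weighted degree at least $\gamma|T|-1$. For fixed $\gamma>0$, a DSP of the sum can be computed exactly in randomized polynomial time. The result extends to suitably bounded signed hypergraphs of fixed rank.

The same method solves standard clustering problems exactly, in any dimension. For $k$-means it takes time $n^{O(k^2\rho^2)}$ if some optimal partition has cluster radii at most $\rho\ge1$ times the least distance between its means. The clusters may touch, and no margin or stability is assumed. This exponent is optimal up to a constant factor under the randomized Exponential Time Hypothesis. We also obtain exact polynomial-time algorithms for normalized cut on positive semidefinite affinity graphs with linear minimum degree and optimum bounded away from 1, and for two-region segmentation with balanced regions of bounded overlap.

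**Index Terms**—Graph partition, dense subgraph, signed hypergraph, $k$-means, normalized cut, exact algorithm

## 1 Introduction

Liu, Latecki and Yan [1] asked for a partition into dense subgraphs that is automatic, precise and efficient. Their DSP achieves this on positive hypergraphs, where its basic step is a minimum cut. They also identified two limitations. On dense inputs the pieces tend to be too large to show the clusters, and the number of pieces cannot be prescribed.

The usual remedies give up precision. Subtracting a background affinity creates negative weights, and then even the densest subgraph is NP-hard to find [6]. Normalized cut [2] is NP-hard. So is maximizing the sum of the densities of $k$ parts [3], which for positive semidefinite affinities is kernel $k$-means [4], [5]. This leads to the following question:

**(Q)** *Can an optimal partition be found exactly and efficiently when some weights are negative, the dimension is unbounded, and the clusters touch?*

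We answer yes under conditions that require only an average attraction between vertices.

### 1.1 Our Contributions

All our algorithms are randomized, and all guarantees are for worst-case inputs satisfying the stated conditions.

First, we maximize exactly the total weight of a positive hypergraph plus a *$\gamma$-positive* signed hypergraph (Definition 1). For rank $r$ the time is $n^{O(r\gamma^{-2}\log(2/\gamma))}$. For signed graphs given by a positive semidefinite matrix with diagonal at most 1, it improves to $n^{O(1/\gamma)}$ (Theorems 1 and 2). This gives DSP, the densest $k$-subgraphs for all critical $k$, and normalized cut under the conditions in the abstract (Theorems 3 and 4).

Second, we solve $k$-means exactly in time $n^{O(k^2\rho^2)}$ when an optimal partition has overlap at most $\rho$ (Theorem 5). One consequence needs no assumption on the optimum. For points in a unit ball and fixed $\varepsilon>0$, the mean squared error plus $\varepsilon$ times the number of clusters can be minimized exactly in polynomial time (Theorem 6). For two balanced clusters of bounded overlap, any graph cut regularizer may be added to the $k$-means cost (Theorem 7).

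Third, we show that the exponents $1/\gamma$ and $k^2\rho^2$ are optimal up to constant factors under the randomized Exponential Time Hypothesis, or ETH (Theorem 8).

The common idea is as follows. If many vertices were nearly undecided at an optimum, average attraction would make it profitable to move them together. So few vertices are nearly undecided, and a linearized step taken at the optimum tolerates noise. A noisy step taken *near* the optimum behaves like such a step with constant probability, and then it halves the error. After $O(\log n)$ halvings the error is zero.

## 2 Related Methods

**Dense subgraph and graph cut methods.** The first layer of DSP corresponds to Fujishige's lexicographically optimal base [7]. Its use for size constraints also appears in [8]. Both rely on supermodularity. Without it, positive semidefinite quadratic functions of fixed rank can be maximized exactly [9]. Dense instances [10] and graphs with few large eigenvalues [11] admit approximation algorithms.

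Repeated linearization is used in the submodular–supermodular procedure [12], GrabCut [13] and kernel cuts [14], which may stop at local optima. Branch-and-mincut [15] optimizes globally by searching the parameter space, whose size is in general exponential in the feature dimension.

**Clustering methods.** The classical exact algorithm for $k$-means in $\mathbb R^d$ takes time $n^{O(kd)}$ [17]; see [18] for recent work in low dimension. In high dimension there are approximation schemes for fixed $k$ [19] and for well-separated instances [20].

Exact algorithms are known under perturbation resilience [21] and additive stability [22]. Exact recovery is known under proximity [23] and spectral conditions [24]. The closest result to Theorem 5 is [22], which applies the perceptron to the angular margin implied by stability. Our instances may have margins tending to zero and $n^{\Omega(k^2\rho^2)}$ tied optima. Theorem 6 gives an exact form of the thesis that clustering is hard only when it is uninformative [25].

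**Sources of the technique.** Adding decreasing noise to Lloyd's centers is a heuristic of Zeger, Vaisey and Gersho [26]. That optimality forces undecided variables to be scarce is the idea behind the Coulomb gap [27], and a single-point version for $k$-means appears in [28]. The Gaussian shift in Lemma 3 is standard and is used similarly to prove the dual Sudakov inequality [29]. Our sampling steps follow [10] and [17]. Listing optima by hitting each with inverse polynomial probability follows [30].

To our knowledge, no exact polynomial-time algorithm was known under the conditions considered here.

## 3 Basic Definitions

**Hypergraph.** The vertex set $V$ has $n\ge2$ elements, and hyperedges have real weights. The *rank* is the largest size of a hyperedge. The total weight $w(S)$ is the sum of the weights of the hyperedges contained in $S$. For numbers or vectors $\xi_v$ we write $\xi(S)=\sum_{v\in S}\xi_v$.

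**Positive hypergraph.** Only self-loops may have negative weights. The total weight $g$ is then supermodular:
$$g(X)+g(Y)\le g(X\cup Y)+g(X\cap Y).$$
For any $\xi\in\mathbb R^V$, one minimum cut maximizes $g+\xi$ [1]. Throughout, $g$ denotes the total weight of an arbitrary positive hypergraph.

**DSP.** Start with $P=\emptyset$. Repeatedly add to $P$ a largest nonempty $T\subseteq V\setminus P$ maximizing the *conditional density* $(w(P\cup T)-w(P))/|T|$. Each such $T$ is then split into its components under the hyperedges inside $P\cup T$. For signed hypergraphs, ties are broken arbitrarily.

**Noise.** A random vector $\xi$ is *noise of scale $s$* if $\Pr(\xi_v>t)$ and $\Pr(\xi_v<-t)$ are at most $e^{-t^2/(2s^2)}$ for all $v$ and $t\ge0$. Its coordinates may be dependent. Centered Gaussians of variance at most $s^2$ qualify.

**Trial.** A *trial* is a randomized procedure that outputs one candidate, in time polynomial in the input size and the parameters. Suppose that it outputs each solution in some family with probability at least $p$. Then the family has at most $1/p$ members. Since there are at most $n^n$ candidates, $\lceil n^2/p\rceil$ trials find all members with probability at least $1-e^{-n}$.

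**Running time.** We omit fixed polynomial factors in the input size, and describe the algorithms with real arithmetic and Gaussian samples. For rational inputs, polynomially many bits suffice. An error $\eta$ in each noisy vertex weight changes our loss bounds by $O(n\eta)$, and all thresholds are at least inverse exponential in a polynomial of the input size.

## 4 Definition of Positivity on Average

### 4.1 $\gamma$-Positive Hypergraphs

Let $q$ be the total weight of a signed hypergraph with hyperedge weights $q_e$. For $J,X\subseteq V$, put
$$\partial_Jq(X)=\sum_{e:\;J\subseteq e\subseteq X\cup J}q_e .$$
This is the mixed derivative of the polynomial $\sum_eq_e\prod_{v\in e}x_v$ at the indicator vector $\mathbf 1_X$.

**Definition 1.** *Let $0<\gamma\le1$. The hypergraph is **$\gamma$-positive** if, for all $X,T\subseteq V$ and all $J$ with $|J|\ge2$,*
$$|\partial_Jq(X)|\le n^{2-|J|},\qquad \sum_{u\in T}\sum_{v\in T\setminus\{u\}}\partial_{uv}q(X)\ge\gamma|T|^2-|T|. \tag{1}$$

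For a graph, (1) says that the weights lie in $[-1,1]$ and every nonempty $T$ has average weighted degree at least $\gamma|T|-1$.

For example, take a graph with no independent set of size $s+1$. Give weight $1-\theta$ to edges and $-\theta$ to non-edges, where $0<\theta<1/s$. By Turán's theorem the result is $(1/s-\theta)$-positive, although most of its weights may be negative.

We study $g+q$ with $q$ $\gamma$-positive. The two summands and $\gamma$ are given as input.

### 4.2 Peaks and Their Response to Noise

The main estimate comes from applying DSP to a loss function.

**Lemma 1.** *Let $L$ be submodular on the subsets of $U$, with $L(\emptyset)=0$ and $L(T)\ge\alpha|T|^2$ for all $T$, where $\alpha>0$. If $\xi$ is noise of scale $s$, then*
$$\mathbb E\max_{T\subseteq U}\,[2\xi(T)-L(T)]\le 4s^2/\alpha .$$

*Proof.* Apply the first layer of DSP to $-L$. Thus $P_0=\emptyset$ and $P_j=P_{j-1}\cup U_j$, where $U_j$ is a largest nonempty $T\subseteq U\setminus P_{j-1}$ minimizing
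$$\frac{L(P_{j-1}\cup T)-L(P_{j-1})}{|T|}.$$
Call the minimum $\lambda_j$. We have $\lambda_j<\lambda_{j+1}$, since otherwise $U_j\cup U_{j+1}$ would have been preferred to $U_j$. Put $\lambda_v=\lambda_j$ for $v\in U_j$. All these numbers are positive.

By submodularity, every $T$ satisfies
$$L(T)=\sum_j[L(T\cap P_j)-L(T\cap P_{j-1})]\ge\sum_j[L(P_{j-1}\cup(T\cap U_j))-L(P_{j-1})]\ge\lambda(T).$$
Hence the maximum in the statement is at most $\sum_v(2\xi_v-\lambda_v)_+$.

For $t>0$, the set $P=\{v:\lambda_v\le t\}$ is one of the $P_j$. So $\alpha|P|^2\le L(P)=\lambda(P)\le t|P|$, which gives $|P|\le t/\alpha$. Therefore
$$\mathbb E\sum_v(2\xi_v-\lambda_v)_+=\int_0^\infty\sum_{v:\lambda_v\le t}\Pr(2\xi_v>t)\,dt\le\int_0^\infty\frac t\alpha e^{-t^2/(8s^2)}dt=\frac{4s^2}\alpha.\qquad\square$$

**Definition 2.** *Let $h$ be supermodular and $S\subseteq V$. The **loss** of $Y$ is $L(Y)=h(S)-h(Y)$. The set $S$ is an **$\alpha$-peak** of $h$ if $L(Y)\ge\alpha|Y\triangle S|^2$ whenever $Y\supseteq S$ or $Y\subseteq S$.*

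**Lemma 2.** *Let $S$ be an $\alpha$-peak of $h$. Then every $Y$ satisfies*
$$L(Y)\ge\alpha\left(|Y\setminus S|^2+|S\setminus Y|^2\right). \tag{2}$$
*If $\xi$ is noise of scale $s$, the nonnegative variable $Z=\max_Y[2\xi(Y)-2\xi(S)-L(Y)]$ has $\mathbb EZ\le8s^2/\alpha$. Every maximizer of $h+\xi$ has loss at most $Z$.*

*Proof.* Supermodularity gives $L(Y)\ge L(Y\cup S)+L(Y\cap S)$, which proves (2). It also gives
$$Z\le\max_{T\subseteq V\setminus S}[2\xi(T)-L(S\cup T)]+\max_{T\subseteq S}[-2\xi(T)-L(S\setminus T)].$$
Lemma 1 applies to both terms. A maximizer $X$ of $h+\xi$ has $\xi(X)-\xi(S)\ge L(X)$, so $Z\ge L(X)$. □

**Lemma 3.** *Let $\Gamma$ be a standard Gaussian vector. If $\Pr(\Gamma\in\mathcal A)\ge1/2$, then $\Pr(\Gamma+b\in\mathcal A)\ge\frac14e^{-\|b\|^2}$ for every vector $b$.*

*Proof.* The density of the law of $\Gamma$ relative to that of $\Gamma+b$ has second moment $e^{\|b\|^2}$ under the latter law. Cauchy–Schwarz gives $1/4\le e^{\|b\|^2}\Pr(\Gamma+b\in\mathcal A)$. □

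## 5 Noisy Evolution Algorithm

Every round below uses fresh randomness. Its probability of success is bounded conditionally on the success of the earlier rounds, so the bounds multiply.

### 5.1 Semidefinite Signed Part

Let $A$ be positive semidefinite, with
$$A_{vv}\le1\ \text{ for all }v,\qquad \mathbf 1_T^\top A\mathbf 1_T\ge\gamma|T|^2\ \text{ for all }T. \tag{3}$$
Its off-diagonal entries form a $\gamma$-positive graph. Write $A_{uv}=\langle a_u,a_v\rangle$. The objective is $f(S)=g(S)+\|a(S)\|^2$.

**Algorithm 1. Gaussian Evolution**

1. Set $X=\emptyset$ and $E=n^2$.
2. While $E\ge\gamma$:
   - draw a standard Gaussian vector $\Gamma$ and set $\sigma^2=\gamma E/200$;
   - replace $X$ by a maximizer of $Y\mapsto g(Y)+2\langle a(X)+\sigma\Gamma,a(Y)\rangle$;
   - halve $E$.
3. Output $X$.

**Theorem 1.** *Under (3), there is a trial that outputs each maximizer of $f$ with probability $n^{-O(1/\gamma)}$. Hence all maximizers can be listed in time $n^{O(1/\gamma)}$.*

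*Proof.* If $\gamma<1/n$, output a uniformly random set. Otherwise use Algorithm 1.

Fix a maximizer $S$ and put $h(Y)=g(Y)+2\langle a(S),a(Y)\rangle$. Since
$$f(Y)=h(Y)-\|a(S)\|^2+\|a(Y)-a(S)\|^2,$$
optimality gives $L(Y)\ge\|a(Y)-a(S)\|^2$. By (3), $S$ is a $\gamma$-peak of $h$.

Suppose that a round starts with $\|a(X)-a(S)\|^2\le E$, as the first one does. Consider the *ideal round*, which uses $a(S)$ in place of $a(X)$. It maximizes $h+\xi$, where $\xi_v=2\sigma\langle\Gamma,a_v\rangle$ is noise of scale $2\sigma$. Lemma 2 gives $\mathbb EZ\le32\sigma^2/\gamma<E/4$. So with probability at least $1/2$, all its maximizers have loss at most $E/2$.

The actual round is the ideal round with $\Gamma$ shifted by $(a(X)-a(S))/\sigma$. This shift has squared norm at most $200/\gamma$. By Lemma 3, with probability at least $\frac14e^{-200/\gamma}$ the new set satisfies
$$\|a(X)-a(S)\|^2\le L(X)\le E/2.$$

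There are $O(\log n)$ rounds. If all succeed, the output has loss less than $\gamma$, and it equals $S$ by (2). □

### 5.2 General Signed Part

Let $q$ be $\gamma$-positive of rank at most $r$, where $r\ge2$. Sampling now takes the place of Gaussian noise.

For a set $X$, a vertex $v$ and a tuple $(u_1,\dots,u_{r-1})$, put $J_j=\{u_1,\dots,u_j\}$ and
$$\psi_v(x)=\sum_{j=1}^{r-1}\frac{x^j}{j!}(-1)^{|J_j\cap X|}\,\partial_{J_j\cup\{v\}}q(X).$$
The $j$th term is omitted unless $u_1,\dots,u_j,v$ are distinct.

**Algorithm 2. Sampled Evolution**

1. Set $X=\emptyset$, $m=n$ and $N=\lceil2^{13}/\gamma^2\rceil$.
2. Let $X^\pm$ maximize $g(Y)+\sum_{v\in Y}(\partial_vq(X)\pm(m+1))$. Set $U=X^+\setminus X^-$, and replace $X$ by $X^-\cup(X\cap U)$.
3. If $m<32/\gamma$ or $U=\emptyset$, output the union of $X^-$ and a uniformly random subset of $U$.
4. With probability $1/2$, keep $X$. Otherwise:
   - draw $x$ uniformly from $[m/2,m]$ and $N$ independent uniform tuples from $U^{r-1}$;
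   - let $\bar\psi_v$ be the average of $\psi_v(x)$ over the tuples;
   - replace $X$ by a maximizer of $g(Y)+\sum_{v\in Y}(\partial_vq(X)+\bar\psi_v)$.
5. Halve $m$ and return to Step 2.

**Theorem 2.** *Algorithm 2 outputs each maximizer of $g+q$ with probability $n^{-O(r\gamma^{-2}\log(2/\gamma))}$. Hence all maximizers can be listed in time $n^{O(r\gamma^{-2}\log(2/\gamma))}$.*

*Proof.* Fix a maximizer $S$. Put $\ell_v=\partial_vq(S)$ and $h(Y)=g(Y)+\ell(Y)-\frac12|Y\triangle S|$. The function $h$ is supermodular.

*The optimum is a peak.* Let $Y\supseteq S$ or $Y\subseteq S$, and put $T=Y\triangle S$. Taylor's formula along the segment $x_\tau$ from $\mathbf 1_S$ to $\mathbf 1_Y$ gives
$$q(Y)-q(S)-\ell(Y)+\ell(S)=\int_0^1(1-\tau)\sum_{u\ne v\in T}\partial_{uv}q(x_\tau)\,d\tau\ge\frac{\gamma|T|^2-|T|}2 .$$
The sum is over ordered pairs. It is multilinear in $x_\tau$, so (1) extends to fractional points. Optimality now shows that $S$ is a $(\gamma/2)$-peak of $h$.

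We maintain $|X\triangle S|\le m$, which holds initially. Note that $1\le m\le n$ throughout.

*Step 2 encloses the optimum.* By (1), $|\partial_vq(X)-\ell_v|\le m$. Thus $X^+$ maximizes $g+\ell+\xi$ for some $\xi$ with $1\le\xi_v\le2m+1$.

Put $T=S\setminus X^+$. By supermodularity, adding $T$ to $X^+$ changes this objective by at least
$$(g+\ell)(S)-(g+\ell)(S\setminus T)+\xi(T)\ge|T|/2 .$$
So $T=\emptyset$. With $t=|X^+\setminus S|$, comparison of $X^+$ with $S$ gives $(\gamma t^2-t)/2\le(2m+1)t$. Hence $t\le7m/\gamma$.

The argument for $X^-$ is symmetric. Therefore $X^-\subseteq S\subseteq X^+$ and $|U|\le14m/\gamma$. After Step 2, the set $F=X\triangle S$ lies in $U$ and has size at most $m$. If the algorithm stops at Step 3, it outputs $S$ with probability at least $2^{-448/\gamma^2}$.

*Step 4 halves the error.* If $|F|\le m/2$, keeping $X$ succeeds. Otherwise $|F|/|U|\ge\gamma/28$. With probability at least $(\gamma/96)(\gamma/28)^{N(r-1)}$, the draws satisfy $\big|x-|F|\big|\le\gamma m/192$ and all sampled vertices lie in $F$. Condition on this event and on $x$. The tuples are then independent and uniform in $F^{r-1}$.

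The Taylor expansion of $\partial_vq$ at $X$ gives
$$\mathbb E\,\psi_v(|F|)=\sum_{\emptyset\ne J\subseteq F\setminus\{v\}}(-1)^{|J\cap X|}\partial_{J\cup\{v\}}q(X)=\ell_v-\partial_vq(X).$$
On $[0,m]$, (1) gives $|\psi_v|\le2m$ and $|\psi_v'|\le3$. Consequently
$$\partial_vq(X)+\bar\psi_v=\ell_v+\zeta_v+b_v,\qquad |b_v|\le\gamma m/64,$$
where $\zeta$ is noise of scale $2m/\sqrt N$ by Hoeffding's inequality.

Apply Lemma 2 to $\zeta$. With probability at least $1/2$, we have $Z\le128m^2/(N\gamma)\le\gamma m^2/64$. Let $X'$ be the new set and put $t=|X'\triangle S|$. Its optimality gives
$$L(X')\le\zeta(X')-\zeta(S)+(\gamma m/64+1/2)\,t .$$
Doubling this inequality, subtracting $L(X')$ and using (2), we obtain
$$\gamma t^2/4\le L(X')\le Z+(\gamma m/32+1)\,t\le\gamma m^2/64+\gamma mt/16 .$$
This forces $t\le m/2$.

Each round thus succeeds with probability $\exp(-O(r\gamma^{-2}\log(2/\gamma)))$, and there are at most $\log_2n$ rounds. □

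## 6 Relation to Densest k-Subgraph and Normalized Cut

Let $\phi(k)$ be the largest total weight of a set of $k$ vertices. Call $k$ *critical* if $\phi$ meets its least concave majorant at $k$. For positive hypergraphs, these sizes include the critical $k$-set of [1].

**Theorem 3.** *Let $w=g+q$, where $q$ is $\gamma$-positive of rank at most $r$. A DSP of $w$, and all densest $k$-subgraphs for every critical $k$, can be computed in time $n^{O(r\gamma^{-2}\log(2/\gamma))}$.*

*Proof.* Subtracting $\lambda|S|$ changes only the self-loops of $g$. So Theorem 2 lists the maximizers of $w(S)-\lambda|S|$ for any $\lambda$.

Use the chord search of [31], starting with the sizes $0$ and $n$. For two consecutive known points of the majorant, query the slope of their chord. This either confirms the chord or finds a new point above it. After $O(n)$ queries all segments are known. Every densest subgraph of critical size is a maximizer for one of their slopes, so it has been listed.

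For DSP, force the current prefix $P$ into the solution by large self-loops, and repeat the search among the supersets of $P$. Remove $P$ from a largest maximizer for the first slope. The result is the next set of the DSP. There are at most $n$ such steps. □

Now let $W$ be a nonnegative, positive semidefinite affinity matrix with diagonal at most 1. Gaussian affinities of any bandwidth and in any dimension qualify. Put $\mathbf d=W\mathbf 1$ and $\mathrm{vol}=\mathbf d(V)$, and suppose that the least degree $d_{\min}$ is positive. The normalized cut [2] is
$$\mathrm{Ncut}(S)=\frac{\mathrm{cut}(S)\cdot\mathrm{vol}}{\mathbf d(S)\,\mathbf d(V\setminus S)}.$$
Cauchy–Schwarz gives $W\succeq\mathbf d\mathbf d^\top/\mathrm{vol}$, so $\mathrm{Ncut}(S)\le1$ for every cut.

**Theorem 4.** *Let $W$ be as above, with rational entries. If some cut has $\mathrm{Ncut}\le1-\varepsilon$, a minimum normalized cut can be found exactly in time $n^{O(\mathrm{vol}/(\varepsilon d_{\min}^2))}$. This is $n^{O(1/(\varepsilon\delta^2))}$ when $d_{\min}\ge\delta n$.*

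*Proof.* For $0\le\theta\le1-\varepsilon/2$, put $A=W-\theta\,\mathbf d\mathbf d^\top/\mathrm{vol}$. Then $A\succeq(1-\theta)\mathbf d\mathbf d^\top/\mathrm{vol}$, so (3) holds with $\gamma=\varepsilon d_{\min}^2/(2\,\mathrm{vol})$. Moreover,
$$\mathbf 1_S^\top A\mathbf 1_S-(1-\theta)\mathbf d(S)=\theta\,\frac{\mathbf d(S)\mathbf d(V\setminus S)}{\mathrm{vol}}-\mathrm{cut}(S).$$
This is positive exactly when $S$ is a cut with $\mathrm{Ncut}(S)<\theta$. Theorem 1 therefore finds such a cut whenever one exists. Distinct values of Ncut differ by at least $2^{-\mathrm{poly}}$ in the input size, so binary search on $\theta$ finds the minimum. □

## 7 Partition into Several Dense Subgraphs

Let $V$ consist of $n$ points in $\mathbb R^d$, with repetitions allowed. Write $\mu(Y)$ for the mean of $Y$. The $k$-means cost of a partition is
$$\mathrm{cost}(Y_1,\dots,Y_k)=\sum_a\sum_{p\in Y_a}\|p-\mu(Y_a)\|^2=\operatorname{tr}W-\sum_a\frac{\mathbf 1_{Y_a}^\top W\mathbf 1_{Y_a}}{|Y_a|},$$
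where $W$ is the Gram matrix and empty parts contribute zero. Minimizing the cost thus maximizes the sum of the densities in $W$.

**Definition 3.** *Let $C_1,\dots,C_k$ be a partition into $k\ge2$ nonempty parts with distinct means $\mu_a$. Put $\Delta_{ab}=\|\mu_a-\mu_b\|$ and $\Delta=\min_{a\ne b}\Delta_{ab}$. The partition has **overlap at most $\rho$**, where $\rho\ge1$, if $\|p-\mu_a\|\le\rho\Delta$ for all $a$ and all $p\in C_a$.*

### 7.1 The Algorithm

Let $K=1600$.

**Algorithm 3. Center Evolution**

1. Guess sizes $n_1,\dots,n_k$ uniformly from $\{1,\dots,n\}$. Let each $y_a$ be the mean of $\lceil64k\rho^2\rceil$ points drawn uniformly from $V$ with replacement. Put $D_{ab}=\|y_a-y_b\|$ and $D=\min_{a\ne b}D_{ab}$, and stop if $D=0$. Set $z_a=y_a$.
2. Put $\varphi_a(p)=(p-y_a,D)\in\mathbb R^{d+1}$. Each round below draws independent standard Gaussians $\Gamma_a$ and uses the costs
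$$c_a(p)=\|p-z_a\|^2+\sigma_a\langle\Gamma_a,\varphi_a(p)\rangle .$$
3. *Screening round.* Use $\sigma_a=D/(Kk\rho\sqrt{\ln n})$. Call $b$ *admissible* for $p$ if $c_b(p)-c_a(p)\le D_{ab}^2/(100k)$ for all $a\ne b$.
4. *Evolution rounds.* For $E=nD^2,\ nD^2/2,\dots$, through the first value at most $D^2/(7n)$:
   - use $\sigma_a^2=E/(K^2k^2\rho^2n_a)$;
   - give each point its cheapest admissible label, obtaining $Y_1,\dots,Y_k$;
   - if $Y_a\ne\emptyset$, replace $z_a$ by the projection of $\mu(Y_a)$ onto the ball $B_a$ of radius $D$ about $y_a$.
5. Output the last partition.

### 7.2 Convergence Analysis

Fix an optimal partition $C$ with overlap at most $\rho$, and write $n_a=|C_a|$. The *margin* of $p\in C_a$ toward $b$ is
$$m_b(p)=\|p-\mu_b\|^2-\|p-\mu_a\|^2.$$
For a labeling $Y$, let $L(Y)$ be the sum of the margins of all points toward their labels. Splitting a part never raises the cost, so $C$ is also optimal among labelings with empty parts. Hence
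$$L(Y)=\mathrm{cost}(Y)-\mathrm{cost}(C)+\sum_a|Y_a|\,\|\mu(Y_a)-\mu_a\|^2\ge\sum_a|Y_a|\,\|\mu(Y_a)-\mu_a\|^2. \tag{4}$$

In particular, all margins are nonnegative. If $Y$ moves a set $T\subseteq C_a$ of size $t$ to $b$, the right side of (4) equals
$$\frac{\|\sum_{p\in T}(p-\mu_a)\|^2}{n_a-t}+\frac{\|\sum_{p\in T}(p-\mu_b)\|^2}{n_b+t}, \tag{5}$$
where $0/0=0$.

**Lemma 4.** *Let $U_{ab}=\{p\in C_a:m_b(p)\le\Delta_{ab}^2/(32k)\}$ for $a\ne b$. Then $|U_{ab}|\le n_a/(2k)$, and every $T\subseteq U_{ab}$ satisfies*
$$m_b(T)\ge\frac{\Delta_{ab}^2\,|T|^2}{16\min(n_a,n_b)} .$$

*Proof.* Put $e=(\mu_b-\mu_a)/\Delta_{ab}$, so that $m_b(p)=\Delta_{ab}^2-2\Delta_{ab}\langle p-\mu_a,e\rangle$. On $U_{ab}$ we therefore have $\langle p-\mu_a,e\rangle\ge\Delta_{ab}/4$ and $\langle p-\mu_b,e\rangle\le-\Delta_{ab}/2$. The first inequality shows that $U_{ab}\ne C_a$.

For $T\subseteq U_{ab}$ of size $t$, (4) and (5) give
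$$\frac t{32k}\ge\frac{m_b(T)}{\Delta_{ab}^2}\ge\frac{t^2}{16n_a}+\frac{t^2}{4(n_b+t)} .$$
The first term yields $t\le n_a/(2k)$. The second yields $t\le n_b$, so that term is at least $t^2/(8n_b)$. □

**Theorem 5.** *Algorithm 3 outputs each optimal $k$-means partition of overlap at most $\rho$ with probability $n^{-O(k^2\rho^2)}$. If such a partition exists, $k$-means is solvable exactly in time $n^{O(k^2\rho^2)}$, in any dimension.*

*Proof.* *Initialization.* The mean of $N$ independent uniform points of $C_a$ has expected squared distance at most $\rho^2\Delta^2/N$ from $\mu_a$. So at least one outcome of Step 1 has the correct sizes and
$$\|y_a-\mu_a\|^2\le\Delta^2/(64k)\quad\text{for all }a.$$
This outcome has probability $n^{-O(k^2\rho^2)}$. Assume that it occurs.

Then $D/\Delta$ and all $D_{ab}/\Delta_{ab}$ lie in $[3/4,5/4]$, and $\mu_a\in B_a$. For $p\in C_a$ and $b\ne a$, both $\|p-y_a\|$ and $\|p-y_b\|$ are at most $(\rho+9/8)\Delta_{ab}$. Hence
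$$\|\varphi_a(p)\|,\ \|\varphi_b(p)\|\le3\rho\Delta_{ab}. \tag{6}$$

*Comparison with ideal rounds.* Call a round *ideal* if it uses $\mu_a$ in place of $z_a$ in the costs. We have
$$\|p-z_a\|^2-\|p-\mu_a\|^2=\Big\langle\varphi_a(p),\Big(2(\mu_a-z_a),\ \frac{\|z_a-y_a\|^2-\|\mu_a-y_a\|^2}{D}\Big)\Big\rangle .$$
Since $z_a,\mu_a\in B_a$, the last vector has squared norm at most $8\|z_a-\mu_a\|^2$. By Lemma 3, any property that the ideal costs have with probability at least $1/2$ holds for the actual costs with probability at least
$$\tfrac14\exp\Big(-8\sum_a\|z_a-\mu_a\|^2/\sigma_a^2\Big). \tag{7}$$

*Screening.* Let $p\in C_a$ and $b\ne a$. In the ideal round, $c_b(p)-c_a(p)-m_b(p)$ is a centered Gaussian. By (6), its variance is at most $32D_{ab}^4/(K^2k^2\ln n)$. Its absolute value therefore exceeds $D_{ab}^2/(100k)$ with probability at most $2n^{-4}$.

With probability at least $1/2$, this happens for no pair $(p,b)$. By (7), the same holds in the actual round with probability $n^{-O(k^2\rho^2)}$.

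In that case every true label is admissible. Any other admissible label $b$ of $p\in C_a$ has $m_b(p)\le D_{ab}^2/(50k)\le\Delta_{ab}^2/(32k)$, so $p\in U_{ab}$. By Lemma 4, every admissible labeling has $|Y_a|\ge n_a/2$ for all $a$.

*Evolution.* Suppose that $\sum_an_a\|z_a-\mu_a\|^2\le E$, as holds initially. In the ideal round, every $p\in C_a\cap Y_b$ with $b\neq a$ lies in $U_{ab}$ and satisfies
$$m_b(p)\le\xi_p:=\sigma_a\langle\Gamma_a,\varphi_a(p)\rangle-\sigma_b\langle\Gamma_b,\varphi_b(p)\rangle .$$
Apply Lemma 1 to the additive function $m_b$ on $U_{ab}$. By (6) and Lemma 4, we may take
$$s^2=\frac{18\Delta_{ab}^2E}{K^2k^2\min(n_a,n_b)},\qquad\alpha=\frac{\Delta_{ab}^2}{16\min(n_a,n_b)} .$$
Since $m_b\le2\xi-m_b$ on $C_a\cap Y_b$, we obtain $\mathbb E\,m_b(C_a\cap Y_b)\le1152E/(K^2k^2)$.

Summing over ordered pairs gives $\mathbb EL(Y)\le E/8$. So $L(Y)\le E/4$ with probability at least $1/2$. By (7), this holds in the actual round with probability at least $\frac14e^{-8K^2k^2\rho^2}$.

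Projection onto $B_a$ does not increase the distance to $\mu_a$. By (4), the new centers satisfy
$$\sum_an_a\|z_a-\mu_a\|^2\le2L(Y)\le E/2.$$

*Termination.* There are $O(\log n)$ rounds. If all succeed, the last labeling has $L(Y)\le D^2/(28n)<\Delta^2/(16n)$. By Lemma 4 with $|T|=1$, a single wrong admissible label would contribute at least $\Delta^2/(16n)$. Hence $Y=C$. □

### 7.3 Choosing the Number of Parts Automatically

Charging a price per cluster gives the objective of DP-means [32].

**Theorem 6.** *Let $0<\varepsilon\le1$. For any $n$ points in a unit ball of any dimension, the quantity $\mathrm{cost}/n+\varepsilon\cdot(\text{number of parts})$ can be minimized exactly over all partitions in time $n^{O(\varepsilon^{-3})}$.*

*Proof.* Let an optimal partition have $k$ parts. The one-part partition has cost at most $n$, so $k\le1+1/\varepsilon$. Suppose that $k\ge2$.

Merging parts $a$ and $b$ raises the cost by
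$$\frac{n_an_b}{n_a+n_b}\Delta_{ab}^2\le\frac n4\Delta_{ab}^2.$$
By optimality this increase is at least $\varepsilon n$, so $\Delta^2\ge4\varepsilon$. Every radius is at most 2, so the overlap is at most $\varepsilon^{-1/2}$. The partition is also optimal for $k$-means. Apply Theorem 5 for each possible $k$ and keep the best result, including the one-part partition. □

The theorem applies to every positive semidefinite affinity matrix with diagonal at most 1. In particular, it covers the dense Gaussian affinity graphs used in [1].

### 7.4 Two Regions with a Regularizer

Consider minimizing $\mathrm{cost}(S,V\setminus S)-g(S)$ over all $S\subseteq V$. When $-g$ is a cut function, this is the discrete Chan–Vese energy [16] with features of any dimension.

**Theorem 7.** *Suppose that some minimizer has overlap at most $\rho$ and at least $\beta n$ points on each side. Then a minimizer can be found exactly in time $n^{O(\rho^2/\beta^2)}$.*

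*Proof.* Let $S$ be such a minimizer, with means $\mu_1,\mu_2$, and put
$$h(Y)=g(Y)-\sum_{p\in Y}\|p-\mu_1\|^2-\sum_{p\notin Y}\|p-\mu_2\|^2.$$
With $Y_1=Y$ and $Y_2=V\setminus Y$, its loss again satisfies the lower bound in (4). The two vectors in (5) differ by $t(\mu_b-\mu_a)$, and the denominators sum to $n$. By Cauchy–Schwarz, (5) is at least $t^2\Delta^2/n$. So $S$ is a $(\Delta^2/n)$-peak of $h$.

Initialize as in Algorithm 3 with $k=2$, and omit screening. For $E=D^2,D^2/2,\dots$, use $\sigma_1^2=\sigma_2^2=\beta^2E/(K^2\rho^2)$. Choose $Y$ by a minimum cut to maximize $g(Y)-c_1(Y)-c_2(V\setminus Y)$, and update the centers as before.

Suppose that $\sum_a\|z_a-\mu_a\|^2\le E$. By (6) and Lemma 2, the ideal round has
$$L(Y)\le288\beta^2nE/K^2$$
with probability at least $1/2$. By (7), the actual round has this property with probability $e^{-O(\rho^2/\beta^2)}$.

If $|Y_a|\ge\beta n/2$, the new center satisfies $\|z_a-\mu_a\|^2\le2L(Y)/(\beta n)$. Otherwise (2) gives $L(Y)\ge\beta^2n\Delta^2/4$, and so $\|z_a-\mu_a\|^2\le4D^2\le25L(Y)/(\beta^2n)$. In either case, the new total error is at most $50L(Y)/(\beta^2n)\le E/2$.

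Stop after the first round with $E\le D^2/n^2$. If all $O(\log n)$ rounds succeed, then $L(Y)<\Delta^2/n$, and $Y=S$ by (2). □

## 8 Optimality of the Exponents

Randomized ETH implies that, for some $c_0>0$, no bounded-error algorithm decides 3-colorability of graphs with $m$ edges and maximum degree 4 in time $O(2^{c_0m})$ [33], [34].

**Theorem 8.** *Under randomized ETH, there is $c>0$ with the following properties.*

*(a) For no fixed $\gamma\le c$ can the objective of Theorem 1 be maximized in time $O(n^{c/\gamma})$, even if $g$ has only self-loops.*

*(b) For no fixed $k\ge2$ and $\rho\ge2$ with $k^2\rho^2\ge1/c$ can $k$-means be solved in time $O(n^{ck^2\rho^2})$, even if all optimal partitions have overlap at most $\rho$.*

*Both statements hold with $O(\log n)$-bit numbers, and (b) holds in dimension at most $n$.*

*Proof.* Fix $k\ge2$ and an integer $t\ge1$. Let $H$ be a graph as above, with $m$ large.

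*Blocks.* Give each vertex of $H$ an independent uniform index in $\{1,\dots,k\}$. Assign each edge to a pair $\{a,b\}$ of distinct indices that contains the indices of both its ends. By Chebyshev's inequality, with probability tending to 1 every pair receives at most $9m/k^2$ edges. Split the edges of each pair evenly into $t$ *blocks*.

A *state* of a block is a proper 3-coloring of the subgraph formed by its edges. If some block has no state, reject. Otherwise, repeating states if needed, number the states of each block from 1 to $N=6^{\lceil9m/(k^2t)\rceil}$.

Two distinct blocks are *linked* if they share a vertex of $H$. Their index pairs then intersect. For linked blocks $i,i'$, let $I_{ii'}(j,j')$ be 1 if the states $j,j'$ agree on all shared vertices. Let it be 0 otherwise, and also when $jj'=0$. The graph $H$ is 3-colorable exactly when all these indicators can equal 1 together.

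*A quadratic function.* Take binary variables $x_{ij}$, one for each block and state. Their number is $\nu=\binom k2tN$. Define a symmetric matrix $R$ by
$$R_{ij,i'j'}=I_{ii'}(j,j')-I_{ii'}(j-1,j')-I_{ii'}(j,j'-1)+I_{ii'}(j-1,j'-1)$$
for linked blocks, and by zero elsewhere. Its entries lie in $[-2,2]$.

Let $B$ have entry 1 for variables in the same block and 0 otherwise. With $\kappa=1/(4\nu^2)$, put
$$P(x)=x^\top Bx-\sum_{i,j}(2j-1)x_{ij}+\kappa\,x^\top Rx .$$
The first two terms sum to zero if every block selects a prefix $\{1,\dots,j_i\}$, possibly empty. Otherwise they sum to at most $-2$, and $P\le-3/2$. On prefixes the last term telescopes to
$$2\kappa\sum_{\{i,i'\}\text{ linked}}I_{ii'}(j_i,j_{i'}).$$
Thus maximizing $P$ with error less than $2\kappa$ decides 3-colorability.

*Part (a).* Take $k=2$, $t=\lfloor1/(2\gamma)\rfloor$ and $A=(B+\mathrm{Id}+\kappa R)/2$. Since $\|\kappa R\|\le1$, we have $A\succeq B/2$. Its diagonal is 1, and $\mathbf 1_T^\top A\mathbf 1_T\ge|T|^2/(2t)$ by Cauchy–Schwarz. So (3) holds.

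The function $P/2$ is $x^\top Ax$ plus self-loops, and $n=\nu=2^{O(\gamma m)}$. The assumed algorithm, together with the reduction, takes time $2^{O(cm)}$. For small $c$ this is a contradiction.

*Part (b).* Take $t=\lfloor\rho^2/2\rfloor$ and orthonormal vectors $e_1,\dots,e_k$. For a variable $v$ with index pair $a<b$, put $\chi_v=e_a-e_b$. Let $J$ have entry 1 for variables with the same pair and 0 otherwise. Put $R'_{vw}=2R_{vw}/\langle\chi_v,\chi_w\rangle$ where $R_{vw}\ne0$, and $R'_{vw}=0$ elsewhere. The denominators are $2$ or $\pm1$, because linked blocks have intersecting pairs.

We have $tB\succeq J$ and $\|\kappa R'\|\le1$. Hence
$$tB-J+t\,\mathrm{Id}+t\kappa R'$$
is the Gram matrix of vectors $u_v$ with $\|u_v\|^2=2t-1$. Take them orthogonal to all $e_a$.

The instance consists of $M$ copies of each $e_a$, and the points
$$p_v=e_a+e_b+u_v+(\eta_v/M)\chi_v .$$
The numbers $\eta_v$, chosen below, are bounded by $\nu^{O(1)}$. The number $M$ is a sufficiently large absolute power of $\nu$.

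The optimal cost is $O(t\nu)$. So an optimal partition has one mean within $O(\sqrt{t\nu/M})$ of each $e_a$, and these are all its means. Every point belongs to a nearest mean. The copies of $e_a$ therefore stay together. The point $p_v$ joins $e_a$ or $e_b$, since its squared distance to any other $e_l$ is larger by $2-o(1)$. The radii are at most $\sqrt{2t}+o(1)$ and $\Delta=\sqrt2+o(1)$, so the overlap is at most $\rho$.

Let $x_v=1$ mean that $p_v$ joins $e_a$, and let $T_l$ be the set of variables whose points join $e_l$. The cost is
$$\sum_l\Big(\sum_{v\in T_l}\|p_v-e_l\|^2-\frac{\|\sum_{v\in T_l}(p_v-e_l)\|^2}{M+|T_l|}\Big)=\text{const}-\frac{Q(x)+4\sum_v\eta_vx_v}{M}+O\Big(\frac{\nu^{O(1)}}{M^2}\Big),$$
where
$$Q(x)=\sum_{v,w}\big(J_{vw}+\langle u_v,u_w\rangle\big)\,[\,v,w\text{ lie in the same }T_l\,].$$

The point $p_v$ joins the vector $e_b+x_v\chi_v$. So the bracket is a quadratic polynomial with leading term $\langle\chi_v,\chi_w\rangle x_vx_w$. On binary vectors, it follows that $Q(x)$ is $2t\,x^\top(B+\kappa R)x$ plus an affine function. Choose the $\eta_v$ so that
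$$Q(x)+4\sum_v\eta_vx_v=2tP(x)+\text{const}.$$

For large $M$, every optimal partition then maximizes $P$. This remains true after rounding the coordinates to $O(\log\nu)$ bits. The instance has $n=kM+\nu=2^{O(m/(k^2\rho^2))}$ points in dimension $k+\nu$. The assumed algorithm again decides 3-colorability in time $2^{O(cm)}$, which is a contradiction for small $c$. □

## 9 Strengths and Limitations

The exponents do not depend on the dimension, on the rank of the affinity matrix, or on the positive part $g$. The algorithms list all optima covered by their hypotheses, so they also bound the number of such optima.

The constants in the exponents are large. We report no experiments and make no claim of practical speed. Theorems 5 and 7 assume a property of an optimal solution, which the algorithms do not verify. Theorem 3 says nothing about noncritical sizes. For general $\gamma$-positive graphs, a gap remains between the exponents $1/\gamma$ and $\gamma^{-2}\log(2/\gamma)$. We have not derandomized the algorithms.

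## 10 Conclusion

Exact dense subgraph partition remains polynomial when bounded negative weights are offset by a fixed amount of average attraction. The proof uses DSP itself to control the effect of noise on a minimum cut. The same estimate solves $k$-means exactly in any dimension when $k$ and the overlap are bounded, with an exponent that is optimal under randomized ETH.
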